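\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{Order Preservation of Homotopy Paths for the Defocusing Gross--Pitaevskii
Eigenvalue Problem in One Dimensional Convex Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized Gross--Pitaevskii eigenvalue problem is studied on a bounded or unbounded
interval with a convex $C^2$ trapping potential. The homotopy in the coupling constant
$\beta$ is proved to be regular for every real $\beta$. Its paths contain all eigenpairs,
and the $k$th path always has the $k$th smallest energy. For every $\beta\ge0$ the $k$th path
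is proved to have the $k$th smallest eigenvalue as well. For $\beta\ge 0$ and fine meshes on a
bounded interval, this order preserving property is carried over, with high probability,
to all but a bounded number of paths of the randomized finite difference homotopy of Zhang
and Huo, who observed it numerically. In two dimensions eigenvalue curves can cross. On a
rectangle, for each $k\ge2$ and all large $\beta$, no real eigenpair has as its eigenvalue
the $k$th eigenvalue of its own Hamiltonian.
\end{abstract}

{\bf Key Words} eigenvector-dependent nonlinear eigenvalue problem, Gross--Pitaevskii
equation, homotopy continuation, order preserving property, excited states

{\bf Subject Classification (AMS):} 65H17, 65H20, 34B15, 35Q55

\section{Introduction}

This paper deals with the stationary Gross--Pitaevskii equation
\begin{equation}\label{gpe}
-\tfrac12\Delta\phi+V\phi+\beta\phi^3=\lambda\phi\ \text{ in }\Omega,\qquad
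\phi=0\ \text{ on }\partial\Omega,\qquad \int_\Omega\phi^2\,dx=1 .
\end{equation}
Its real solutions $(\phi,\lambda)$, called eigenpairs, describe the ground state and the
excited states of a Bose--Einstein condensate in the trap $V$. The problem is defocusing if
$\beta>0$ and focusing if $\beta<0$. The eigenfunctions are the critical points, on the unit
sphere of $L^2(\Omega)$, of the energy
\[
E(\phi)=\int_\Omega\Big[\tfrac12|\nabla\phi|^2+V\phi^2+\tfrac\beta2\phi^4\Big]dx .
\]
Let $T_0=-\frac12\Delta+V$. We say that an eigenpair has \emph{index} $k$ if $\lambda$ is the
$k$th smallest eigenvalue of its own Hamiltonian $T_0+\beta\phi^2$.

Zhang and Huo \cite{ZH} compute excited states of the finite difference discretization of
\eqref{gpe} by following, for $0\le t\le1$, the solutions of
\begin{equation}\label{zh}
(1-t)A\varphi+D\varphi+t\beta\varphi^3=\lambda\varphi,\qquad h\varphi^{\mathrm T}\varphi=1 .
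\end{equation}
Here $D\in\R^{n\times n}$ discretizes $T_0$, powers of vectors are taken entrywise, and $A$ is
a sparse random matrix, diagonal in one dimension. They introduced $A$ because they expected
the natural homotopy, with parameter $\beta$, not to be regular. In their experiments with
$\beta>0$, the path starting from the $k$th smallest eigenvalue carried the $k$th smallest
eigenvalue of each intermediate problem. This \emph{order preserving property} is a basic
fact for linear tridiagonal eigenvalue problems \cite{LR}. For the nonlinear problem it is
left open in \cite{ZH}.

The property has a weak and a strong form. The weak form says that the index is constant
along a path. In one dimension this is immediate, because the Hamiltonians have simple
eigenvalues. The strong form says that the $k$th path carries the $k$th smallest of
\emph{all} eigenvalues of the nonlinear problem. This is the form needed in computation,
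since it guarantees that the first $k$ paths deliver the $k$ lowest states. To prove it, one
must exclude turning points, eigenpairs lying on no path, and crossings of eigenvalue curves.

The existence of branches of nodal solutions in one dimension is classical \cite{Ra,KK}.
D'Agosta, Malomed and Presilla \cite{DMP} studied the states that come from linear
eigenfunctions. Alfimov and Zezyulin \cite{AZ} asked whether all states can be listed. For
the harmonic trap their computations indicate that there are no other states, for either sign
of $\beta$, while for a double well they found additional branches. Pelinovsky \cite{Pe}
constructed excited states of the harmonic trap in the limit $\beta\to\infty$. Bao, Lim and
Zhang \cite{BLZ} derived asymptotics of energies and eigenvalues, and Bao and Ruan \cite{BR}
conjectured lower bounds for the first gap in convex traps. For focusing equations,
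uniqueness of radial nodal solutions at a prescribed eigenvalue was proved by Tang \cite{Ta}
without potential in dimension at least three, and by Chen and Wang \cite{CW} for the harmonic
trap with $\lambda=0$ in dimension at least two. Uniqueness at a prescribed eigenvalue does
not settle the normalized problem \eqref{gpe}. For that one also needs the mass to be monotone
along each branch, and for the ordering one must compare the masses of different branches.
Monotonicity of the mass is known, for instance, for positive focusing solutions in a class of
even potentials \cite{MST}, and for focusing solutions with one node on a segment without
potential \cite{DG}. We know of no corresponding result for all excited states in a general
convex trap.

The main purpose of this paper is to prove the strong order preserving property for one
dimensional convex $C^2$ traps, with no symmetry assumption and no bound on the coupling or
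on the number of nodes. For every $\beta\in\R$ and $k\ge1$ we show that, up to sign, there is
exactly one eigenpair $(\phi_k(\beta),\lambda_k(\beta))$ of index $k$, that it is a regular
point of the natural homotopy, and that
\[
\lambda_1(\beta)<\lambda_2(\beta)<\cdots\quad(\beta\ge0),\qquad
E(\phi_1(\beta))<E(\phi_2(\beta))<\cdots\quad(\beta\in\R).
\]
In particular the list of states in \cite{AZ} is complete for the harmonic trap, for both
signs of $\beta$. For $\beta\ge0$, a bounded interval and a fine mesh, we then obtain the
property for the first $n-K$ paths of \eqref{zh}, where $K$ does not depend on the mesh. This
holds for $A=0$, and with probability $1-O(h)$ when $A$ has bounded, independent and
identically distributed diagonal entries. For the continuous problem in two dimensions, we
show that both forms of the property fail.

The key step is to measure a variation of a solution at a fixed value of $\phi'/\phi$ instead
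of at a fixed point $x$. In these variables the linearized equation has a quadratic invariant
whose derivative is a sum of squares when $V''\ge0$, so no induction over the nodal intervals
is needed. The Wronskians from which it is built are familiar from shooting proofs of
uniqueness such as \cite{Ta,CW}. The same variables give a comparison principle for the mass.

Section 2 treats the linearized problem. In Section 3 we prove the regularity and the ordering
of the paths in one dimension, first for \eqref{gpe} and then for \eqref{zh}. Section 4 is
devoted to two dimensions, and Section 5 concludes.

\section{The linearized problem in one dimension}

\subsection{Two positive functions}

In Sections 2 and 3 we assume the following.
\begin{quote}
(V) $\Omega=(a,b)$ with $-\infty\le a<b\le\infty$, the potential $V\in C^2(\overline\Omega)$
is convex, and $V\to\infty$ at each infinite endpoint.
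\end{quote}
The closure is taken in $\R$. After adding a constant, $V\ge0$. We write $\|\cdot\|$ for the
$L^2$ norm and set $X=\{\psi\in H^1_0(\Omega):\int V\psi^2<\infty\}$. The space $X$ is
compactly embedded in $L^2$, and also in $L^\infty$ because
$\|\psi\|_\infty^2\le\|\psi\|\,\|\psi'\|$. By Sturm's theorem the eigenvalues of
$T_0+\beta\phi^2$ are simple, and an eigenpair has index $k$ exactly when $\phi$ has $k-1$
zeros in $\Omega$.

For $\beta\ne0$ put $u=\sqrt{2|\beta|}\,\phi$, $\sigma=\operatorname{sign}\beta$,
$\mu=2(\lambda-V)$ and $\rho=u^2$. Then $\mu''\le0$, $\int\rho=2|\beta|$, and
\begin{equation}\label{ode}
u''+(\mu-\sigma\rho)u=0 .
\end{equation}
For a solution of \eqref{ode} define
\begin{equation}\label{PQ}
P=u'^2+\mu\rho-\tfrac\sigma2\rho^2,\qquad
Q=u'^2-uu''=u'^2+\rho(\mu-\sigma\rho)=P-\tfrac\sigma2\rho^2 .
\end{equation}
Differentiation gives
\begin{equation}\label{dPQ}
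P'=\mu'\rho,\qquad Q'=\rho(\mu'-\sigma\rho').
\end{equation}

\begin{lemma}\label{pos}
Let $u\in X\setminus\{0\}$ solve \eqref{ode}. Then $P$ and $Q$ are positive on
$\overline\Omega$ and tend to $0$ at each infinite endpoint.
\end{lemma}

\begin{proof}
At a finite endpoint $P=Q=u'^2>0$. Near an infinite endpoint, $P$ is integrable and, by
\eqref{dPQ}, strictly decreasing towards that endpoint. Hence $P$ is positive there and tends
to $0$, and then $Q\to0$ too. Since $\mu'$ is nonincreasing, $P$ is first nondecreasing and
then nonincreasing. So $P>0$ everywhere. If $\sigma=-1$, then $Q\ge P>0$.

Let $\sigma=1$ and suppose that $Q\le0$ somewhere. Then $Q$ has a nonpositive minimum at an
interior point $x_0$. We have $\rho(x_0)>0$, because $Q=u'^2>0$ at the zeros of $u$. By
\eqref{dPQ}, the conditions $Q'(x_0)=0$ and $Q''(x_0)\ge0$ give
\[
\mu'=\rho',\qquad 0\ge\mu''\ge\rho''=4u'^2-2Q\ge0\qquad\text{at }x_0 .
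\]
Thus $u'=Q=\mu'=0$ at $x_0$, and $\rho(x_0)=\mu(x_0)=\max\mu$. At a maximum point of $\rho$,
equation \eqref{ode} gives $\rho\le\mu$. Therefore $z=|u(x_0)|-|u|$ is nonnegative. On the
nodal interval containing $x_0$,
\[
z''=(\mu-\rho)|u|\le(\rho(x_0)-\rho)|u|\le Cz .
\]
The strong maximum principle gives $z\equiv0$ on this interval. This is impossible, since $u$
tends to $0$ at its ends.
\end{proof}

\subsection{The sum of squares identities}

A variation $v$ of $u$ and a constant variation $\nu$ of $\mu$ satisfy
\begin{equation}\label{lin}
v''+(\mu-3\sigma\rho)v+\nu u=0 .
\end{equation}
From \eqref{ode}, its derivative and \eqref{lin} we obtain
\begin{equation}\label{wr}
(uv'-u'v)'=2\sigma\rho uv-\nu\rho,\qquad (u'v'-u''v)'=\mu'uv-\nu uu' .
\end{equation}
Let $m(x)=2\int_a^xuv$. On an interval where $Q>0$, define
\begin{gather*}
\delta=\frac{uv'-u'v}{Q},\qquad \xi=\frac{u'v'-u''v}{Q},\\
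\eta=\nu+\mu'\delta,\qquad q=2\xi Q+\rho\eta,\qquad M=m+\rho\delta .
\end{gather*}
Then $v=\xi u-\delta u'$. The function $\delta$ is the displacement of the point at which
$u'/u$ takes a given value. The functions $\eta$, $q$ and $M$ are the variations of $\mu$, $P$
and $\int_a^x\rho$ at the displaced point.

\begin{lemma}\label{ident}
On an interval where $Q>0$,
\begin{equation}\label{sys}
Q\delta'=\rho(2\sigma\rho\xi-\eta),\qquad M'=\rho(2\xi+\delta'),\qquad
q'=\mu'M'+\mu''\rho\delta ,
\end{equation}
and $F=\nu M+q\delta$ satisfies
\begin{equation}\label{F}
F'=\mu''\rho\,\delta^2+\frac{\rho^2}{Q^2}\big(\sigma q^2-2P\eta^2\big).
\end{equation}
If $\sigma=1$, then $s=\sqrt{2P}>\rho$, and $G=F-s\delta(\nu+\eta)$ satisfies
\begin{equation}\label{G}
G'=-\mu''(s-\rho)\delta^2+\frac\rho s\,\nu^2+\frac{\rho^2}{Q^2}(q-s\eta)^2
+\frac{\rho(s-\rho)(3s+\rho)}{s(s+\rho)^2}\,\eta^2 .
\end{equation}
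\end{lemma}

\begin{proof}
We have $2uv=2\xi\rho-\delta\rho'$. Together with \eqref{dPQ} and the first identity in
\eqref{wr}, this gives the first two equations of \eqref{sys}. The second identity in
\eqref{wr} reads $(2\xi Q+\nu\rho)'=\mu'm'$. Since $q=2\xi Q+\nu\rho+\mu'\rho\delta$, the third
equation follows.

Let $\Gamma=P+\frac\sigma2\rho^2=Q+\sigma\rho^2$, so that $\Gamma+Q=2P$. Substituting
$2\xi=(q-\rho\eta)/Q$ in \eqref{sys}, we get
\begin{equation}\label{sys2}
\delta'=\frac{\rho}{Q^2}(\sigma\rho q-\Gamma\eta),\qquad
M'=\frac{\rho}{Q^2}(\Gamma q-2P\rho\eta).
\end{equation}
Now $F'=\eta M'+q\delta'+\mu''\rho\delta^2$. The terms containing $\Gamma$ cancel, and
\eqref{F} follows.

Let $\sigma=1$. Then $2Q=s^2-\rho^2$, $2(\Gamma-s\rho)=(s-\rho)^2$ and $s'=\mu'\rho/s$. Since
$\delta(\nu+\eta)=2\nu\delta+\mu'\delta^2$,
\[
\big(s\delta(\nu+\eta)\big)'=\frac\rho s(\eta^2-\nu^2)+2s\eta\delta'+s\mu''\delta^2 .
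\]
Subtracting this from \eqref{F} and using \eqref{sys2} gives
\[
G'=-\mu''(s-\rho)\delta^2+\frac\rho s\nu^2+\frac{\rho^2}{Q^2}(q-s\eta)^2
+\Big[\frac{2s\rho(\Gamma-s\rho)}{Q^2}-\frac\rho s\Big]\eta^2 .
\]
The bracket equals $4s\rho/(s+\rho)^2-\rho/s$, which is the last coefficient in \eqref{G}.
\end{proof}

\begin{theorem}\label{sign}
Assume (V). Let $u\in X\setminus\{0\}$ solve \eqref{ode}, and let $(v,\nu)\in X\times\R$ be a
nonzero solution of \eqref{lin}. Then
\[
\sigma\nu\int_\Omega uv\,dx>0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{pos}, Lemma \ref{ident} applies on all of $\overline\Omega$. Put $J=F$ if
$\sigma=-1$ and $J=G$ if $\sigma=1$. By \eqref{F} and \eqref{G}, every term of $\sigma J'$ is
nonnegative.

We claim that $J-\nu m\to0$ at both endpoints. At a finite endpoint this holds because
$\delta=0$ there. Suppose $a=-\infty$; the case $b=\infty$ is symmetric. The functions $\rho'$
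and $uv'-u'v$ are integrable together with their derivatives, so they tend to $0$. Near
$-\infty$ the function $\mu'$ is nonincreasing and bounded below by a positive constant.
Hence \eqref{wr} and \eqref{dPQ} give
\[
|uv'-u'v|(x)\le C\int_{-\infty}^x\rho,\qquad Q(x)\ge\tfrac12\mu'(x)\int_{-\infty}^x\rho
\]
for $x$ near $-\infty$. So $\delta$ and $\eta$ are bounded there. Moreover $\rho\to0$, $P\to0$,
and $q=2(u'v'-u''v)+\rho\eta$ is integrable. Thus $J-\nu m\to0$ along a sequence. As $J$ is
monotone and $m$ has a limit, the claim follows.

Consequently $2\sigma\nu\int uv=\int\sigma J'\ge0$. Suppose that this integral vanishes. Then
$q=\eta=0$ by \eqref{F} or \eqref{G}. Hence $\xi=0$, and $\delta$ is constant by
\eqref{sys2}. If $\Omega$ has a finite endpoint, then $\delta=0$. If $\Omega=\R$, then $\mu'$
is not constant, and $\nu+\mu'\delta=0$ again forces $\delta=0$. Therefore $\nu=0$ and $v=0$,
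a contradiction.
\end{proof}

\section{Homotopy paths in one dimension}

\subsection{Regularity of the natural homotopy}

The natural homotopy is the analytic map $H:X\times\R\times\R\to X^*\times\R$,
\[
H(\phi,\lambda,\beta)=\Big(T_0\phi+\beta\phi^3-\lambda\phi,\ \tfrac12(1-\|\phi\|^2)\Big).
\]
We call an eigenpair \emph{regular} if $\partial H/\partial(\phi,\lambda)$ is invertible there.

\begin{theorem}\label{reg}
Assume (V). For every $\beta\in\R$ and $k\ge1$, problem \eqref{gpe} has exactly one eigenpair
$(\phi_k(\beta),\lambda_k(\beta))$ of index $k$, up to the sign of $\phi_k$. Moreover,
\begin{enumerate}[(i)]
\item it is regular and, with a suitable choice of sign, analytic in $\beta\in\R$;
\item $\lambda_k'(\beta)>0$;
\item $\phi_k(\beta)$ is a nondegenerate critical point of $E$ on the unit sphere, with Morse
index $k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=T_0+3\beta\phi^2-\lambda$. The derivative $\partial H/\partial(\phi,\lambda)$ is a
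compact perturbation of an isomorphism. Its kernel consists of the pairs $(\psi,\tau)$ with
\begin{equation}\label{ker}
L\psi=\tau\phi,\qquad \int\phi\psi=0 .
\end{equation}
For $\beta=0$ the kernel is trivial because $\lambda$ is simple. For $\beta\ne0$, the equation
$L\psi=\tau\phi$ is \eqref{lin} with $v=\sqrt{2|\beta|}\,\psi$ and $\nu=2\tau$, so the kernel
is trivial by Theorem \ref{sign}. Thus every eigenpair is regular.

Let $\Sigma_k$ be the set of zeros of $H$ of index $k$. The eigenvalues of $T_0+\beta\phi^2$ are
simple and continuous in $(\phi,\beta)$, so $\Sigma_k$ is open and closed in $H^{-1}(0)$. If
$\|\phi\|=1$, then
\begin{equation}\label{form}
\Big|\beta\int\phi^2\psi^2\Big|\le|\beta|\,\|\psi\|\,\|\psi'\|
\le\tfrac12\langle T_0\psi,\psi\rangle+\beta^2\|\psi\|^2\qquad(\psi\in X).
\end{equation}
By the min-max principle, $\lambda$ is bounded on $\Sigma_k$ when $\beta$ is bounded. Taking
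$\psi=\phi$ then bounds $\phi$ in $X$. The compact embeddings and the equation
$\phi=(T_0+1)^{-1}((\lambda+1)\phi-\beta\phi^3)$ show that the projection of $\Sigma_k$ onto
the $\beta$-axis is proper. By the implicit function theorem it is a local homeomorphism with
analytic local inverses. Hence it is a finite covering of $\R$. Over $\beta=0$ it has exactly
two points, which differ by the sign of $\phi$. This proves existence, uniqueness and (i).

Differentiation in $\beta$ gives $L\,\partial_\beta\phi_k+\phi_k^3=\lambda_k'\phi_k$ and
$\int\phi_k\,\partial_\beta\phi_k=0$. So $\lambda_k'(0)=\int\phi_k^4>0$. For $\beta\ne0$ we have
$L\phi_k=2\beta\phi_k^3$. Thus $\psi=\partial_\beta\phi_k+\phi_k/(2\beta)$ satisfies
$L\psi=\lambda_k'\phi_k$ and $\int\phi_k\psi=1/(2\beta)$. Theorem \ref{sign} gives (ii).

The Hessian of $E$ on the sphere is twice the form of $L$ on $\phi_k^\perp$. Its eigenvalues
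are continuous in $\beta$. None of them vanishes, since \eqref{ker} has only the trivial
solution. Exactly $k-1$ are negative at $\beta=0$, which gives (iii).
\end{proof}

\subsection{The order preserving property}

If two eigenvalue curves met at some $\beta>0$, then one equation \eqref{ode} would have two
solutions with the same mass and different numbers of zeros. We exclude this by shooting from
both ends towards the bottom of the trap.

Fix $\sigma=1$ and $\lambda$. Let $c\in\overline\Omega$ be a maximum point of $\mu$, and
suppose that $c>a$. Then $\mu'\ge0$ on $(a,c]$. We define solutions $u_\alpha$ of \eqref{ode}
for $\alpha>0$. If $a$ is finite, let $u_\alpha(a)=0$ and $u_\alpha'(a)=\alpha$. If $a=-\infty$,
fix $a_0<c$ with $\mu\le-1$ on $(-\infty,a_0]$. On this half line the functional
$\int(u'^2-\mu u^2+\frac12u^4)$ is strictly convex and coercive, so there is exactly one
solution $u_\alpha$ of finite energy with $u_\alpha(a_0)=\alpha$. It is smooth in $\alpha$ by
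the implicit function theorem. By the maximum principle $u_\alpha$ and
$\partial_\alpha u_\alpha$ are positive there, and then $u_\alpha'>0$ by convexity. We continue
$u_\alpha$ to the right.

Let $I$ be the open set of $\alpha>0$ for which $u_\alpha$ exists on $(a,c]$. Let
$\theta_\alpha=\arg(u_\alpha'+iu_\alpha)$ be the Pr\"ufer angle, continuous in $x$ and with
values in $(0,\pi/2)$ near $a$. Let $P_\alpha$ be the function $P$ of $u_\alpha$.

\begin{lemma}\label{shoot}
The set $I$ is an interval. On it, $\int_a^cu_\alpha^2$ and $P_\alpha(c)$ are strictly
increasing in $\alpha$, and $\theta_\alpha(c)$ is strictly decreasing.
\end{lemma}

\begin{proof}
Let $\alpha\in I$, $u=u_\alpha$ and $v=\partial_\alpha u_\alpha$. Then \eqref{lin} holds with
$\nu=0$. Put $W=uv'-u'v$ and $w=2(u'v'-u''v)$. We have
\[
\partial_\alpha\int_a^xu_\alpha^2=m,\qquad \partial_\alpha P_\alpha=w,\qquad
\partial_\alpha\theta_\alpha=-\frac{W}{u^2+u'^2},
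\]
so we must show that $m$, $w$ and $W$ are positive at $c$. By \eqref{wr},
\begin{equation}\label{Ww}
W'=\rho m',\qquad w'=\mu'm' .
\end{equation}

(1) \emph{Up to the first maximum.} Let $y$ be the first zero of $u'$ in $(a,c)$, or $y=c$ if
there is none. If $a$ is finite, then $m(a)=W(a)=0$ and $w(a)=2\alpha$. If $a=-\infty$, then
$W$ and $w$ are monotone and integrable near $a$, so they tend to $0$, and $\mu'>0$ near $a$.
In both cases \eqref{Ww} shows that $m$, $w$ and $W$ are positive on $(a,y]$ as long as $v>0$.
But $W>0$ means that $v/u$ increases, so $v$ cannot vanish. Hence $m,w,W>0$ on $(a,y]$. In
steps (2) and (3) we may assume $y<c$.

(2) \emph{A bound for the amplitude.} Let $\rho_0=\rho(y)$. The function $z=u'$ is positive on
$(a,y)$, vanishes at $y$, and satisfies $z''+(\mu-3\rho)z=-\mu'u\le0$. Hopf's lemma gives
$u''(y)<0$, that is, $\rho_0<\mu(y)$. In the spirit of Sonin's theorem \cite[\S7.31]{Sz}, put
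\[
\Phi=u'^2+(\rho-\rho_0)f,\qquad f=\mu-\tfrac12(\rho+\rho_0).
\]
Then $\Phi(y)=0$, and $\Phi'=\mu'(\rho-\rho_0)\le(\mu'/f)\Phi$ as long as $f>0$. On that range
$\Phi\le0$, hence $\rho\le\rho_0$, hence $f\ge\mu(y)-\rho_0$. So $f$ never vanishes, and
\begin{equation}\label{sonin}
\rho\le\rho_0<\mu\qquad\text{on }[y,c].
\end{equation}
In particular $Q>0$ on $[y,c]$ by \eqref{PQ}. There $W=Q\delta$ and $w=2Q\xi$.

(3) \emph{Beyond the first maximum.} Let $Z=M-\rho_0\delta=m-(\rho_0-\rho)\delta$. From
\eqref{sys} and \eqref{PQ},
\begin{equation}\label{Z}
\delta'=\frac\rho Q(2\rho\xi-\mu'\delta),\qquad
Z'=\frac\rho Q\Big[2\xi\big(u'^2+\rho(\mu-\rho_0)\big)+(\rho_0-\rho)\mu'\delta\Big].
\end{equation}
Both $w$ and $\delta$ are positive at $y$. Suppose that $x_1\in(y,c]$ is the first point at
which one of them vanishes. On $[y,x_1]$ we have $\delta'\ge-(\rho\mu'/Q)\delta$, so
$\delta(x_1)>0$. By \eqref{sonin} and \eqref{Z} we also have $Z'\ge0$ there, and so
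\begin{equation}\label{mZ}
m\ge Z\ge Z(y)=m(y).
\end{equation}
Integrating the second equation of \eqref{Ww} by parts,
\[
w(x_1)-w(y)=\mu'(x_1)\big(m(x_1)-m(y)\big)-\int_y^{x_1}\mu''\,\big(m-m(y)\big)\,dx\ge0 .
\]
Thus $w(x_1)>0$, a contradiction. Hence $w,W>0$ and \eqref{mZ} hold on all of $[y,c]$.

(4) \emph{The set $I$.} Suppose that $(\alpha_0,\alpha_1]\subset I$ with $\alpha_0>0$. By what
we have proved, $\int_a^cu_\alpha^2$ is bounded for these $\alpha$. So the coefficient of the
linear equation $u_\alpha''=(u_\alpha^2-\mu)u_\alpha$ is bounded in $L^1(a,c)$, or in
$L^1(a_0,c)$ if $a=-\infty$. By Gronwall's inequality the $u_\alpha$ are uniformly bounded on
that interval. By continuous dependence $u_{\alpha_0}$ does not blow up, so $\alpha_0\in I$.
Hence every component of $I$ has left endpoint $0$.
\end{proof}

\begin{lemma}\label{mass}
Let $\sigma=1$. Let $u_1,u_2\in X\setminus\{0\}$ solve \eqref{ode} with the same $\mu$, and have
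$k_1-1$ and $k_2-1$ zeros in $\Omega$. If $k_1<k_2$, then $\|u_1\|>\|u_2\|$.
\end{lemma}

\begin{proof}
First let $a<c<b$. On $(a,c]$ each $u_j$ equals $\pm u_{\alpha_j}$ for some $\alpha_j\in I$.
After the reflection $x\mapsto-x$, its restriction to $[c,b)$ belongs in the same way to a
second family, with parameter $\tilde\alpha_j$, to which Lemma \ref{shoot} also applies. The
value $P_j$ of $P$ at $c$ is the same for both halves of $u_j$. A Pr\"ufer angle passes
upwards through a multiple of $\pi$ exactly at each zero, so the two angles of $u_j$ at $c$ add
up to $k_j\pi$.

Suppose $P_1\le P_2$. By Lemma \ref{shoot}, $\alpha_1\le\alpha_2$ and
$\tilde\alpha_1\le\tilde\alpha_2$. Then both angles of $u_1$ are at least those of $u_2$, so
$k_1\ge k_2$, a contradiction. Hence $P_1>P_2$, which gives $\alpha_1>\alpha_2$ and
$\tilde\alpha_1>\tilde\alpha_2$. By Lemma \ref{shoot}, $u_1$ has the larger mass on each side of
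$c$. If $c$ is an endpoint of $\Omega$, the same argument applies with a single family.
\end{proof}

To order the energies in the focusing case we quote the Ljusternik--Schnirelmann theorem.

\begin{lemma}[{\cite[Section II.5]{St}}]\label{LS}
Let $E$ be an even smooth functional on $\{\psi\in X:\|\psi\|=1\}$ which is bounded below and
satisfies the Palais--Smale condition. Let $c_k$ be the infimum of $\sup_YE$ over all closed
symmetric subsets $Y$ of genus at least $k$. Then each $c_k$ is a critical value. If
$c_k=c_{k+1}$, the critical points at this level form an infinite compact set.
\end{lemma}

\begin{theorem}\label{order}
Assume (V), and let $E_k(\beta)=E(\phi_k(\beta))$. Then for every $k\ge1$,
\begin{enumerate}[(i)]
\item $\lambda_k(\beta)<\lambda_{k+1}(\beta)$ for all $\beta\ge0$, so that $\lambda_k(\beta)$ is
the $k$th smallest eigenvalue of the nonlinear problem \eqref{gpe};
\item $E_k(\beta)<E_{k+1}(\beta)$ for all $\beta\in\R$.
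\end{enumerate}
\end{theorem}

\begin{proof}
(i) The inequality holds at $\beta=0$. Suppose that $\lambda_k(\beta)=\lambda_{k+1}(\beta)$ for
some $\beta>0$. Then $\sqrt{2\beta}\,\phi_k$ and $\sqrt{2\beta}\,\phi_{k+1}$ solve the same
equation \eqref{ode} and have the same norm, contrary to Lemma \ref{mass}. The inequality
follows by continuity. By Theorem \ref{reg} there are no other eigenvalues.

(ii) We have $E_k'=\frac12\int\phi_k^4$, so $(\beta E_k)'=\lambda_k$. Thus (i) gives (ii) for
$\beta\ge0$.

Let $\beta<0$. By \eqref{form} and the compact embeddings, Lemma \ref{LS} applies. The critical
points are isolated by Theorem \ref{reg}, so $c_1<c_2<\cdots$. Hence $c_k=E_{j(k)}$ for an
injective map $j$. For every $i$,
\[
E(\psi)=\big\langle(T_0+\beta\phi_i^2)\psi,\psi\big\rangle-\frac\beta2\int\phi_i^4
+\frac\beta2\int(\psi^2-\phi_i^2)^2 .
\]
The unit sphere in the span of the first $i$ eigenfunctions of $T_0+\beta\phi_i^2$ has genus
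$i$, and on it $E\le\lambda_i-\frac\beta2\int\phi_i^4=E_i$. So $c_i\le E_i$. Taking $i=j(k)$
gives $c_{j(k)}\le c_k$, that is, $j(k)\le k$. By injectivity $j(k)=k$ for all $k$. Therefore
$E_k=c_k$ is strictly increasing in $k$.
\end{proof}

\subsection{The discretized problem}

Let $\Omega$ be bounded, $\ell=b-a$, $h=\ell/(n+1)$ and $x_j=a+jh$. In \eqref{zh} take
\[
D=\tfrac12D_1+\diag(V(x_j)),\qquad D_1=h^{-2}\operatorname{tridiag}(-1,2,-1),\qquad
A=\diag(\kappa_1,\dots,\kappa_n).
\]
The matrix $T=(1-t)A+D+t\beta\diag(\varphi^2)$ is symmetric and tridiagonal with nonzero
off-diagonal entries, so its eigenvalues are simple. A solution of \eqref{zh} has index $k$ if
$\lambda$ is the $k$th smallest of them. It is regular if the Jacobian with respect to
$(\varphi,\lambda)$ is nonsingular. We consider matrices $A$ such that, for some number
$\bar\kappa$,
\begin{equation}\label{A}
|\bar\kappa|\le B,\qquad \max_j|\kappa_j|\le B,\qquad
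\max_j\Big|h\sum_{i\le j}(\kappa_i-\bar\kappa)\Big|\le\varepsilon .
\end{equation}
This holds for $A=0$. If the $\kappa_j$ are independent and identically distributed in
$[-B,B]$, then by Kolmogorov's maximal inequality it holds with probability at least
$1-\ell B^2h/\varepsilon^2$.

\begin{theorem}\label{disc}
Assume (V) with $\Omega$ bounded, and fix $\beta\in\R$ and $B>0$. There are an integer $K$ and
numbers $h_0,\varepsilon>0$ with the following properties for all $h\le h_0$ and all $A$
satisfying \eqref{A}.
\begin{enumerate}[(i)]
\item For each $k\le n-K$ and $t\in[0,1]$, problem \eqref{zh} has exactly one solution of index
$k$, up to sign. These solutions are regular and form an analytic path parametrized by $t$.
\item If $\beta\ge0$, their eigenvalues satisfy
$\lambda_1^h(t)<\dots<\lambda^h_{n-K}(t)$ for all $t\in[0,1]$, and every other real solution of
\eqref{zh} has a larger eigenvalue.
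\end{enumerate}
\end{theorem}

\begin{proof}
After shifting $\lambda$ and doubling $B$ we may assume $\bar\kappa=0$. We use the inner
product $h\varphi^{\mathrm T}\psi$, with norm $\|\cdot\|_h$. Constants depend only on $\Omega$,
$V$, $\beta$ and $B$.

(1) \emph{A uniform bound for all solutions.} The matrix $\frac12D_1$ has eigenvalues
$e_j=h^{-2}(1-\cos\frac{j\pi}{n+1})$. Its orthonormal eigenvectors $y^{(j)}$ have entries
bounded by $\sqrt{2/\ell}$. Writing $e_j-e_i$ as a product of sines, we get for $i<j$
\begin{equation}\label{gap}
e_j-e_i\ge2\ell^{-2}(j-i)\min\{i+j,\,2n+2-i-j\}\ge2\ell^{-2}(j-i)^2 .
\end{equation}
Let $\varphi=\sum_jd_jy^{(j)}$ solve \eqref{zh}, and write $T=\frac12D_1+\diag(U_j)$. The
normalization gives $h\sum|U_j|\le C_0$. Hence
\[
|d_j|\le1,\qquad |e_j-\lambda|\,|d_j|\le\sqrt{2/\ell}\,C_0\|\varphi\|_\infty .
\]
Let $e_i$ be the eigenvalue closest to $\lambda$. Then
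$|e_j-\lambda|\ge\frac12|e_j-e_i|\ge\ell^{-2}(j-i)^2$. Use the first bound for $|j-i|\le r$ and
the second for $|j-i|>r$. This gives
\[
\|\varphi\|_\infty\le(2r+1)\sqrt{2/\ell}+4\ell C_0r^{-1}\|\varphi\|_\infty .
\]
An integer $r\ge8\ell C_0$ now bounds $\|\varphi\|_\infty$. So there is a constant $C_1$ with
$|U_j|\le C_1$ and $2|\beta|\varphi_j^2\le C_1$ for every solution. In particular, the $j$th
eigenvalue of $T$ lies within $C_1$ of $e_j$.

(2) \emph{The indices $K\le k\le n-K$.} Choose $K\ge2$ with $2K\ell^{-2}>3C_1$, and let
$n\ge2K$. By \eqref{gap}, $e_k$ is at distance more than $3C_1$ from every other $e_j$. Let
$(\varphi,\lambda)$ have index $k$. By (1), all solutions of lower index have smaller
eigenvalues, and all solutions of higher index have larger ones. Also
$\|(T-\lambda)\psi\|_h>C_1\|\psi\|_h$ for every nonzero $\psi\perp\varphi$. A vector
$(\psi,\tau)$ in the kernel of the Jacobian satisfies
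\begin{equation}\label{dker}
(T-\lambda)\psi+2t\beta\diag(\varphi^2)\psi=\tau\varphi,\qquad\psi\perp\varphi .
\end{equation}
Projection onto $\varphi^\perp$ gives $\|(T-\lambda)\psi\|_h\le C_1\|\psi\|_h$. Thus $\psi=0$
and $\tau=0$, and the solution is regular.

(3) \emph{The indices $k\le K$.} Identify vectors with their piecewise linear interpolants in
$H_0^1(\Omega)$. Then $h\chi^{\mathrm T}D_1\psi=\int\chi'\psi'$. Summation by parts and
\eqref{A} give $|h\chi^{\mathrm T}A\psi|\le\varepsilon\int|(\chi\psi)'|$. Also
$|h\sum_jf(x_j)-\int f|\le h\int|f'|$ if $f$ vanishes at $a$ and $b$.

Take any sequence of solutions of a fixed index $k\le K$ along which $h\to0$ and
$\varepsilon\to0$. By (1), $\lambda$ and $\|\varphi'\|$ are bounded. Along a subsequence,
$t\to t_*$, $\lambda\to\lambda_*$, and $\varphi\to\phi$ weakly in $H^1_0$ and uniformly. By the
three relations above, $(\phi,\lambda_*)$ solves \eqref{gpe} with coupling $t_*\beta$. They
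also show that $h\psi^{\mathrm T}T\psi$ and $\|\psi\|_h^2$ differ from
$\langle(T_0+t_*\beta\phi^2)\psi,\psi\rangle$ and $\|\psi\|^2$ by $o(1)\|\psi'\|^2$. The
piecewise linear functions become dense in $H_0^1$. So, by the min-max principle, the $k$th
eigenvalue of $T$ converges to that of $T_0+t_*\beta\phi^2$. Hence the limit has index $k$, and
$\lambda_*=\lambda_k(t_*\beta)$.

Suppose that no member of the sequence is regular. Choose solutions of \eqref{dker} with
$\|\psi\|_h=1$. Testing \eqref{dker} with $\varphi$ and with $\psi$ bounds $\tau$ and
$\|\psi'\|$. A subsequence then converges to a solution of \eqref{ker} with $\|\psi\|=1$,
contrary to Theorem \ref{reg}. Therefore all solutions of index at most $K$ are regular when
$h_0$ and $\varepsilon$ are small. Let $\beta\ge0$. Applying the same limit to pairs of
solutions at a common $t$, Theorem \ref{order}(i) shows that, for small $h_0$ and
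$\varepsilon$, their eigenvalues increase strictly with the index.

(4) \emph{Counting.} For $k\le n-K$, the solutions of index $k$ with $t\in[0,1]$ form a compact
set, which is relatively open among all solutions and consists of regular points. By the
implicit function theorem their number does not depend on $t$, and they lie on analytic paths.
At $t=0$ there are two, differing by sign. This proves (i), and (ii) follows from (2) and (3).
\end{proof}

\begin{remark}
The substitution $\varphi_j\mapsto(-1)^j\varphi_j$, $\lambda\mapsto2h^{-2}-\lambda$ reverses
the order of the indices and changes the signs of $V$, $A$ and $\beta$. The last $K$ paths
therefore correspond to the lowest states in the concave potential $-V$, to which Theorem
\ref{sign} does not apply.
\end{remark}

\section{Two dimensional case}

\subsection{Crossing of eigenvalue curves}

In two dimensions convexity does not keep the eigenvalue curves apart.

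\begin{proposition}
There are a harmonic trap on $\R^2$, a number $\beta_0>0$ and two paths of the natural homotopy
whose eigenvalues have opposite orders at $\beta=0$ and $\beta=\beta_0$. At $\beta_0$ the state
with the smaller energy has the larger eigenvalue.
\end{proposition}

\begin{proof}
Let $V=\frac12(x_1^2+\gamma^2x_2^2)$ with $\gamma=2-\varepsilon$. The Hermite functions
$\phi_{01}$ and $\phi_{20}$ have different parities in $x_2$. At $\gamma=2$ each belongs to an
eigenvalue that is simple within its class of parities. The implicit function theorem,
applied in each class, continues them analytically to small $(\varepsilon,\beta)$. The integrals
$\int\phi_{01}^4$ and $\int\phi_{20}^4$ are $\frac34$ and $\frac{41}{64}$ times
$\int\phi_{00}^4$. Let $d>0$ be their difference at $\gamma=2$. Then
\[
\lambda_{01}-\lambda_{20}=-\varepsilon+d\beta+O(\varepsilon^2+\beta^2),\qquad
E_{01}-E_{20}=-\varepsilon+\tfrac12d\beta+O(\varepsilon^2+\beta^2).
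\]
Take $\beta_0=3\varepsilon/(2d)$ with $\varepsilon>0$ small.
\end{proof}

\subsection{Loss of the index at strong coupling}

We now show that on a rectangle the weak form of the property fails for every excited state,
whichever homotopy is used. The proof rests on a Liouville theorem. It combines three known
devices: division by a positive solution \cite{LM}, stability outside a compact set
\cite{FC}, and a Pohozaev identity as in \cite{BMR}.

\begin{lemma}\label{liou}
Let $S$ be $\R^2$, $\{y_1>0\}$ or $\{y_1>0,\ y_2>0\}$. Let $u$ solve $\Delta u+(1-u^2)u=0$ in
$\R^2$, with $|u|\le1$, and be odd across each side of $S$. If the form
\[
\mathcal Q(\psi)=\int_S\big[|\nabla\psi|^2-(1-u^2)\psi^2\big]dy
\]
has finite Morse index on $H_0^1(S)$, then $u$ has no zero in $S$.
\end{lemma}

\begin{proof}
Let $g$ be the maximal solution of the same equation in $S$ with $g\le1$ and $g=0$ on
$\partial S$, obtained by monotone iteration from the supersolution $1$. It dominates every
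subsolution with values in $[0,1]$ that vanishes on $\partial S$. We use three such
subsolutions. The function $|u|$ gives $|u|\le g$. For $e\in\overline S$, the translate
$g(\cdot-e)$, extended by zero, gives $e\cdot\nabla g\ge0$. In particular
$y\cdot\nabla g\ge0$ in $S$. Finally, on every square of side $2\pi$ in $S$ with sides parallel
to the axes, $g$ dominates the corresponding translate of
$\frac12\sin\frac{y_1}2\sin\frac{y_2}2$.

Extend $g$ by odd reflection to a smooth solution in $\R^2$. Its quotient by $1$, $y_1$ or
$y_1y_2$, respectively, is smooth, and it is positive by the last bound. So $w=u/g$ is smooth in
$\R^2$ and even across the sides of $S$. It satisfies $|w|\le1$ and
\begin{equation}\label{w}
\operatorname{div}(g^2\nabla w)+g^4(1-w^2)w=0 .
\end{equation}
For $f\in C_c^\infty(\R^2)$, integration by parts gives
\[
\mathcal Q(gf)=\int_S\big[g^2|\nabla f|^2-g^4(1-w^2)f^2\big]dy .
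\]
This is nonnegative for all $f$ supported outside some disc. Otherwise there would be
infinitely many negative directions with disjoint supports.

Let $\chi_R(y)=\chi(y/R)$, where $\chi$ is a cutoff function equal to $1$ for $|y|\le1$ and to
$0$ for $|y|\ge2$. The integral $\int|\nabla\chi_R|^2$ does not depend on $R$. Taking
$f=\chi_R-\chi_{R_0}$ with $R_0$ large and letting $R\to\infty$, we get
$\int g^4(1-w^2)<\infty$. Testing \eqref{w} with $w\chi_R^2$ then gives
$\int g^2|\nabla w|^2<\infty$. Now test \eqref{w} with $\chi_R\,y\cdot\nabla w$. The terms
containing $\nabla\chi_R$ are bounded by a constant times the tails of these two integrals. As
$R\to\infty$ we obtain
\[
\int_{\R^2}\Big[\tfrac12g^4(1-w^2)^2
+g\,(y\cdot\nabla g)\big(|\nabla w|^2+g^2(1-w^2)^2\big)\Big]dy=0 .
\]
Both terms are nonnegative. Hence $w^2=1$, and $|u|=g>0$ in $S$.
\end{proof}

\begin{theorem}\label{2d}
Let $\Omega\subset\R^2$ be a rectangle and $V\in L^\infty(\Omega)$. For every $K\ge2$ there is
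$\beta_K$ such that, for $\beta>\beta_K$, problem \eqref{gpe} has no real eigenpair of index $k$
with $2\le k\le K$.
\end{theorem}

\begin{proof}
Suppose that $(\phi_j,\lambda_j)$ are such eigenpairs with $\beta_j\to\infty$. The lowest
eigenvalue of $T_0+\beta_j\phi_j^2$ is simple and has a positive eigenfunction, so $\phi_j$
changes sign. Fewer than $K$ eigenvalues of this operator lie below $\lambda_j$. Also
$\lambda_j\ge\inf V+\beta_j/|\Omega|\to\infty$. On $\Omega_j=\sqrt{2\lambda_j}\,\Omega$ put
$u_j(y)=\sqrt{\beta_j/\lambda_j}\,\phi_j(y/\sqrt{2\lambda_j})$. Then
\begin{equation}\label{uj}
\Delta u_j+(1-V_j-u_j^2)u_j=0,\qquad \|V_j\|_\infty=\|V\|_\infty/\lambda_j\to0,
\end{equation}
and $u_j^2\le1+o(1)$ by the maximum principle. Extend $u_j$ to $\R^2$ by odd reflections.

Suppose that infinitely many $u_j$ have a zero $z_j\in\Omega_j$ at distance at least $1$ from
$\partial\Omega_j$. By elliptic estimates, a subsequence of $u_j(z_j+\cdot)$ converges in
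$C^1_{\rm loc}$, while $\Omega_j-z_j$ converges to a plane, a half plane or a quadrant. The form
$\mathcal Q$ of the limit has Morse index less than $K$, since a $K$-dimensional negative
subspace of test functions would remain negative for large $j$. The limit vanishes at an
interior point, contrary to Lemma \ref{liou}.

So for large $j$ we may assume that $u_j>0$ at all points of $\Omega_j$ at distance at least $1$
from the boundary. The negative part $u_j^-$ is then supported in the four strips of width $1$
along the sides. Apply the one dimensional Poincar\'e inequality across each strip, and then
test \eqref{uj} with $u_j^-$. This gives
\[
\int_{\Omega_j}(u_j^-)^2\le\frac4{\pi^2}\int_{\Omega_j}|\nabla u_j^-|^2
\le\frac{4}{\pi^2}\,(1+o(1))\int_{\Omega_j}(u_j^-)^2 .
\]
Hence $u_j^-=0$ in $\Omega_j$ for large $j$, although $\phi_j$ changes sign.
\end{proof}

\section{Conclusion}

In a one dimensional convex trap, continuation in $\beta$ needs no random perturbation. It
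meets no singular point and misses no eigenpair. It lists the states in the order of their
energies, and for $\beta\ge0$ also in the order of their eigenvalues. For $\beta\ge0$ and fine
meshes, all but a bounded number of finite difference paths inherit the ordering of the
eigenvalues. In two dimensions, the ordering observed in \cite{ZH} is not a general property of
the continuous problem.

Three points are not settled here. We have not proved that the eigenvalues are ordered for
$\beta<0$. We have not proved the quantitative gap bounds conjectured in \cite{BR}. The mesh
size $h_0$ in Theorem \ref{disc} comes from a compactness argument and is not explicit.

\end{document}
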